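# Federated Online Prediction from Experts with Private Traffic: The Communication Cost of Regret Speed-ups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private federated online prediction from experts against oblivious adversaries, when an observer sees the predictions and also who communicates when. There are $m$ clients, a trusted server and $T$ rounds, and the best expert has per-client loss at most $L^\star$. For every $L^\star\in[0,T]$, we determine up to polylogarithmic factors how many messages are needed for per-client regret $r$. The optimal regret is $\tilde\Theta(1+\sqrt{L^\star}+1/(m\varepsilon))$, so collaboration divides the cost of privacy by $m$ against every oblivious adversary. However, any regret well below $1/\varepsilon$ needs $\Omega(T/r)$ messages, even when $L^\star=0$. Within that range the cost has a phase transition at $r=\sqrt{L^\star/(m\varepsilon)}$. Above it, the cost is $\tilde\Theta(m+(T+mL^\star)/r)$. Below it, the cost is $\tilde\Theta(mT/r)$, or $\tilde\Theta(TL^\star/(\varepsilon r^3))$ if clients must also be protected from one another. Our algorithms satisfy pure differential privacy, and our lower bounds allow approximate differential privacy and arbitrary interaction.

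## 1 Introduction

In federated online prediction from experts (OPE), $m$ clients repeatedly choose among $d$ experts and share what they observe through a server. Under differential privacy (DP), a client working alone pays about $1/\varepsilon$ in regret (Asi et al., 2023a,b; 2026). Pooling observations may reduce this cost, but it takes communication.

Gao, Huang and Yang (2024) introduced this problem. Their algorithm for stochastic adversaries communicates logarithmically often. Against oblivious adversaries they obtain a speed-up only when some expert is nearly perfect. Their algorithm for that case, Fed-SVT, has every client report every $N$ rounds, which adds $N\log d$ to the regret and costs order $mT/N$ messages.

It is tempting to let a client speak only after it suffers a loss. But encryption does not hide that a message was sent, so this schedule reveals the losses. Zhou and Chowdhury (2023) found such a leak in a federated bandit algorithm. This leads to the question of this paper:

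*How much communication does a regret speed-up against oblivious adversaries require, if the pattern of communication must also be private?*

We answer it up to polylogarithmic factors. Put
$$r_0=1+\sqrt{L^\star}+\frac1{m\varepsilon},\qquad r_1=\sqrt{\frac{L^\star}{m\varepsilon}}.$$

- **Lower bounds for all protocols.** We prove every lower bound in Table 1, allowing adaptive schedules, shared secrets and messages of any length. In particular, a speed-up is incompatible with logarithmic communication.

- **Sampling by silence.** Our algorithm Fed-Silent learns only from clients that do not speak, so the traffic does not reveal whose data it uses. It is optimal above $r_1$. In the realizable case it essentially matches the regret of Fed-SVT with $\tilde O(T/N+md)$ scalars in place of $O(mdT/N)$.

- **Speed-up for general oblivious adversaries.** Our algorithm Fed-Pool reaches regret $\tilde O(r_0)$ and is optimal below $r_1$. It rests on two private counters that are correctly centered at every step although they rarely communicate. Its guarantee also corrects the privacy part of Theorem 2 of Gao et al. (Remark 4).

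**Table 1: Optimal number of messages for per-client regret $r\ll T$.** Here $\ll$ means smaller by a sufficiently large polylogarithmic factor. The two privacy notions are defined in Section 2.

| Regret | Traffic-private | Peer-private | Theorems |
|---|---|---|---|
| $1\le r\ll \min(r_0,1/\varepsilon)$ | impossible | impossible | 1 |
| $r_0\ll r\ll\min(r_1,1/\varepsilon)$ | $\tilde\Theta(mT/r)$ | $\tilde\Theta(TL^\star/(\varepsilon r^3))$ | 1, 3 |
| $r_0+r_1\ll r\ll1/\varepsilon$ | $\tilde\Theta(m+(T+mL^\star)/r)$ | the same | 1, 2 |
| $r\gg\sqrt{L^\star}+1/\varepsilon$ | $0$ | $0$ | 3 |

As in Gao et al., large speed-ups occur when $\varepsilon$ is small. This regime arises whenever one person contributes many records. For example, $\varepsilon=\varepsilon'/T$ protects a client's whole stream at level $\varepsilon'$.

Appendix A reviews related work and the sources of the ideas we use.

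## 2 Preliminaries

**Federated online prediction from experts.** There are $d\ge2$ experts. An oblivious adversary fixes loss vectors $l_{i,t}\in[0,1]^d$, called *records*, for $i\in[m]$ and $t\in[T]$. In round $t$, each client $i$ chooses $x_{i,t}\in[d]$ and then sees $l_{i,t}$. Write
$$\Lambda_t(x)=\frac1m\sum_{i}\sum_{u\le t}l_{i,u}(x),\qquad L=\min_x\Lambda_T(x).$$
The per-client regret is $\mathbb E\big[\frac1m\sum_{i,t}l_{i,t}(x_{i,t})\big]-L$. An input is *admissible* if $L\le L^\star$, where $L^\star$ is known. The realizable case is $L^\star=0$, and $L^\star=T$ admits every input.

**Communication model.** Each round ends with a communication phase, in which the server and the clients exchange messages in synchronous steps. A broadcast counts as $m$ messages. Any group of parties may share secret random strings for free. A party's behavior is determined by the time, its random strings, its own records and the messages it has received.

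The cost $M$ is the expected number of messages, maximized over admissible inputs. The *traffic* lists the time, endpoints and length of every message, but not its content.

**Differential privacy.** Inputs are neighbors if they differ in one record. A random variable $V$ is $(\varepsilon,\delta)$-DP if $\mathbb P(V\in O)\le e^\varepsilon\mathbb P'(V\in O)+\delta$ for all events $O$ and all neighboring inputs, admissible or not.

**Definition 1.** An algorithm is *traffic-private* if its predictions and traffic are jointly DP. It is *peer-private* if, for each client $i$ and neighbors differing at $i$, this still holds when the random strings and received messages of all other clients are also revealed.

Fed-SVT satisfies both notions, because its schedule is fixed and its server sends only predictions.

**Notation.** We take $\varepsilon\in(0,1]$ and set $\iota=\lceil C_0\log(2mdT)\rceil$ for a large absolute constant $C_0$. The notation $\tilde O$ hides powers of $\iota$. "With high probability" (w.h.p.) means with failure probability at most $\mathrm{poly}(\iota mdT)e^{-\Omega(\iota)}$. Such failures add at most 1 to expected regret and cost.

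## 3 Federated OPE with Private Traffic: Lower Bounds

Suppose all losses are zero for a long time, and then a short burst begins. A client cannot react to fewer than $1/\varepsilon$ of its own records, so it needs the server's help. For the same reason it cannot ask for help much more often than it does when nothing happens. The network must therefore keep talking during quiet periods.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\delta\le1/(mT)$ and $1\le r\le c\min(1/\varepsilon,T)$. If an $(\varepsilon,\delta)$-traffic-private algorithm has regret at most $r$ on all admissible inputs, then $r=\Omega(r_0)$, and:*

1. $M=\Omega\big(m+(T+mL^\star)/r\big)$.
2. *If $r\le cr_1$, then $M=\Omega(mT/r)$.*
3. *If $r\le cr_1$ and the algorithm is peer-private, then $M=\Omega\big(TL^\star/(\varepsilon r^3)\big)$.*

**Remark 1.** The hard bursts last about $w=\min(r,r^2/L^\star)$ rounds. Below $r_1$, a burst contains fewer than $1/\varepsilon$ records across all clients together. Even the server must then behave almost as if it had not occurred. Crossing $r_1$ raises the cost by a factor of about $\min(m,T/L^\star)$.

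*Proof sketch.* The adversary scatters bursts that favor a random one of two experts. To keep up with the better expert, clients must do better than guessing inside bursts. A hybrid argument bounds their advantage by the number of messages sent during bursts. A second hybrid argument bounds that number by the traffic in quiet periods. The full proof is in Appendix B.

## 4 Federated OPE with Private Traffic: Sampling by Silence

### 4.1 Intuition behind Algorithm Design

A small random sample of records suffices to notice that the current expert has become bad. Sampling also amplifies privacy, but only if the sample is secret. Polling a client shows the observer exactly whose record is being used.

We avoid this as follows. In each round, the server and a client share a fresh secret $\sigma\in\{0,1,\bot\}$, drawn with probabilities $p,p,1-2p$. The client draws a bit $y$ whose mean is its current loss, and sends an empty message if $\sigma=1-y$. The server registers a **hit** if $\sigma=1$ and no message arrives.

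A message is sent with probability $p$ whatever the loss is. A hit occurs with probability $p$ times the loss. The clients that produce hits are hidden among all the other silent clients.

### 4.2 Algorithm Design

Fed-Silent has a parameter $N$. Let $\Delta_0=20\iota/(m\varepsilon)$.

**Detector.** For $\Delta\ge\Delta_0$, Detector$(\Delta)$ runs the procedure above at all clients with $p=\iota/(m\Delta)$. After each round, the server passes the number of hits so far to AboveThreshold, with privacy parameter 1 and threshold $2\iota$. The detector fires at the first positive answer.

**Holding an expert.** Time is divided into *holdings*. A holding that starts after round $s$ proceeds as follows.

1. The server collects $\Lambda_s$, draws $x$ with probability proportional to $e^{-\Lambda_s(x)/N}$, and broadcasts it. All clients play $x$ during the holding.
2. The server draws an exponential variable $\theta$ of mean $N$ and sets $\hat\lambda=0$.
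3. While $\theta-\hat\lambda\ge4\Delta_0$, it runs a *stage*. It broadcasts $\Delta=(\theta-\hat\lambda)/4$ and runs Detector$(\Delta)$. When the detector fires, it collects the average loss of $x$ over the stage, and adds this value plus $\mathrm{Lap}(4/(m\varepsilon))$ to $\hat\lambda$.

The next holding starts when the loop ends, possibly at once. After $K=\lceil10(L^\star/N+2\iota)\rceil$ holdings, communication stops and the last expert is kept.

### 4.3 Theoretical Guarantees

**Theorem 2.** *Let $\max\{1,\,10r_1,\,200\iota/(m\varepsilon)\}\le N\le T$. Fed-Silent (i) is $(\varepsilon,0)$-peer-private and (ii) has regret*
$$O\Big(N\log d+\frac{L^\star}{N}\Big(1+\frac{\iota}{m\varepsilon}\Big)\Big),$$
*with (iii) cost $M=O\big(\iota^2T/N+\iota m(\log d+L^\star/N)\big)$.*

Taking $N$ to be a small constant times $r/\log d$ gives the third row of Table 1.

*Proof sketch.* Each expert is held until it has lost about $\theta$, and a renewal argument bounds the number of holdings. Polling becomes faster as the loss approaches $\theta$. Since $\theta$ is memoryless, the adversary cannot keep the algorithm in that state for long. The full proof is in Appendix C.

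**Remark 2.** Only the reports in step 1 contain $d$ scalars. For $L^\star=0$, Fed-Silent thus sends $\tilde O(T/N+md)$ scalars. Its expected regret matches the bound of Fed-SVT, with $\log(mdT)$ in place of $\log(dT)$.

**Remark 3.** If traffic were invisible, clients could report hits directly. A stage has $O(\iota+m)$ hits w.h.p., so the cost would be $\tilde O(m+mL^\star/r)$. The term $T/r$ is therefore entirely the price of visible traffic.

## 5 Federated OPE with Private Traffic: Optimal Regret

### 5.1 Intuition behind Algorithm Design

Fed-Silent meets two obstacles below $r_1$. First, it draws too many experts for its privacy budget. We address this with a variant of the few-subscriptions learner of Asi et al. (2026).

Second, it tracks losses with a bias of about $1/(m\varepsilon)$. At regret $r$, a bias of $b$ can cost $bL^\star/r$. In contrast, noise of size nearly $r$ is harmless if its law is the same at all times. We therefore build counters whose noise has exactly this property.

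### 5.2 Algorithm Design

A counter tracks the cumulative average loss $S_t$ of one expert, with time measured from the counter's start. It gives all clients a common estimate $Y_t$. Fix a noise scale $\nu\ge10$ and let $k=\lceil\log_2T\rceil+1$.

**Lazy channel.** A sender successively learns densities $f_0,f_1,\dots$ with $(1-q_j)f_j\le f_{j-1}$. Sender and receiver begin with a shared value $Y\sim f_0$. At step $j$, the sender stays silent with probability $(1-q_j)f_j(Y)/f_{j-1}(Y)$. Otherwise it redraws $Y\sim f_j$ and sends it.

**Sealed counter.** For each dyadic interval $I$ of rounds, on $k$ levels, we run the following channels during $I$. Let $W_j=\nu+|I|-j$.

- *Client to server.* If $s_j$ is the client's loss in the first $j$ rounds of $I$, then $f_j$ is uniform on $[s_j,s_j+W_j]$, and $q_j=1/W_{j-1}$.
- *Server to all clients.* Here $f_j$ is the $\mathrm{Lap}(\nu)$ density centered at the average of the $m$ values the server holds. If $n_j$ of those values were resent at step $j$, then $q_j=1-\exp(-n_jW_{j-1}/(m\nu))$.

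All initial values come from shared randomness. The value of $I$ is the final value on the second channel. The estimate $Y_t$ sums these values over the dyadic decomposition of $[1,t]$. The sum is padded to exactly $k$ terms with shared independent draws, each distributed as the value of an interval with zero loss.

**Open counter.** This counter uses no shared secrets. Rounds are grouped into batches of length $w$, and batches into segments of $n$ batches, where $nw\le\nu/10$. The estimate is the sum of two parts.

- *Completed segments.* At each segment boundary, the server collects the losses and broadcasts the prefix sum from the binary tree mechanism. The noise is padded to $k$ independent $\mathrm{Lap}(\nu)$ terms.
- *Current segment.* Let $f_j$ be the $\mathrm{Lap}(\nu)$ density centered at the average loss of the segment's first $j$ batches. The server first broadcasts a draw from $f_0$ and picks $J$ uniformly from $[n]$. After batch $J$ it collects the losses and broadcasts a replacement, drawn from
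$$g=f_0+n(f_J-f_{J-1}).$$

**Fed-Pool.** Let $w\le\nu$ be powers of two, with $w=1$ for sealed counters. Every $\nu$ rounds there is a *checkpoint*, at which the server collects $\Lambda_t$. The algorithm runs in epochs. Their scale $h$ starts at $h_0=\iota^3\nu$ and doubles after every $\iota$ epochs. An epoch starting at checkpoint $s$ proceeds as follows.

1. Draw $\iota$ *anchors* independently from $\rho(x)\propto e^{-\Lambda_s(x)/h}$. They form a new pool, each with offset 0.
2. Draw independent uniform $U_x\in[0,1]$, and define
$$\lambda_t(x)=\Lambda_t(x)-\Lambda_s(x),\qquad b_t=\min_{\text{anchors }x}\lambda_t(x),$$
$$\theta_x=h\log\Big(1+\frac{U_x}{\iota\rho(x)}\Big),\qquad a_t(x)=b_t-\lambda_t(x)-\theta_x.$$
3. At each checkpoint $t\ge s$, test whether $\max_xa_t(x)\ge h$, and end the epoch if so. Otherwise test $a_t(x)\ge0$ for each $x$ not yet admitted. If the test succeeds, *admit* $x$ as a new pool entry with offset $\lambda_t(x)+\theta_x+\mathrm{Lap}(\nu/\iota)$.
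4. Each entry is announced and gets its own independent counter. In each round, all clients play the entry that minimizes its offset plus its counter.

The tests use AboveThreshold with privacy parameter $4\iota/(m\nu)$, restarted after each positive answer. If an epoch exceeds $8\iota$ admissions, or the run exceeds $\iota^2$ epochs, communication stops and everyone plays expert 1.

### 5.3 Theoretical Guarantees

**Theorem 3.** *Let $\iota^{11}r_0\le r\le T$. Fed-Pool attains regret at most $r$ with each of the following guarantees.*

1. *With sealed counters, it is $(\varepsilon,0)$-traffic-private and $M=\tilde O(mT/r)$.*
2. *With open counters, it is $(\varepsilon,0)$-peer-private and $M=\tilde O\big(mT/r+TL^\star/(\varepsilon r^3)\big)$.*
3. *If $r\ge\iota^{11}(1+\sqrt{L^\star}+1/\varepsilon)$, each client can run it alone, with $(\varepsilon,0)$-peer privacy and $M=0$.*

For $r\le r_1$, the second term in part 2 dominates. This completes Table 1.

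*Proof sketch.* Both counters have time-invariant noise, so step 4 is follow-the-perturbed-leader on the pool. Each completed epoch gains $\Omega(h)$ on a soft minimum of the experts' losses. These gains pay for doubling $h$, so only polylogarithmically many counters are needed. The full proof is in Appendix D.

**Remark 4 (Comparison with Gao et al.).** Their Theorem 2 states a per-client lower bound of $\Omega(\min(\log d/\varepsilon,T))$ for every $m$. For $d=2$, $m=T$ and $\varepsilon=1/T$, this is $\Omega(T)$, whereas Theorem 3 gives $\tilde O(\sqrt T)$. Their reduction copies one loss to all $m$ clients, so the resulting single learner has privacy parameter $m\varepsilon$ rather than $\varepsilon$. Their non-private bound $\Omega(\sqrt{T\log d})$ is unaffected.

## 6 Conclusions

Against oblivious adversaries, collaboration divides the cost of privacy by $m$. We have determined how many messages this takes when traffic is visible, from the realizable case to the general one.

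Several limitations remain. The logarithmic factors in Theorem 3 are large, and the transitions are located only up to such factors. Messages may contain $O(d)$ scalars, so the bounds are tight for scalars only when $d$ is polylogarithmic. The server is trusted throughout, and we leave the trade-off for an untrusted server open.

## Appendix A. Related Work

**Private prediction from experts.** For one player under pure DP, Asi et al. (2026) obtain regret $\tilde O(\sqrt T+1/\varepsilon)$, and Li and Ye (2026) obtain $\tilde O(\sqrt{L^\star/\varepsilon}+1/\varepsilon)$. Neither addresses communication.

The sampled anchors, random admission thresholds, doubling of the scale and counters for a small pool in Fed-Pool all come from Asi et al. (2026). We use a non-recursive version, analyzed with the multiplicative stability argument of Kalai and Vempala (2005). The holdings in Fed-Silent implement the shrinking dartboard of Geulen et al. (2010), which Asi et al. (2023a) and Li and Ye (2026) also make private.

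**Distributed experts and monitoring.** Kanade et al. (2012) and Woodruff and Zhou (2026) study regret against communication in other models, without privacy. Approaching a threshold in shrinking stages follows Cormode et al. (2011). Blocks of repeated random losses are a standard hard instance for limited switching; see Altschuler and Talwar (2018).

**Private traffic.** DP has been applied to network metadata (van den Hooff et al., 2015) and to memory accesses (Chan et al., 2019). Conveying information by silence is classical (Lamport, 1984), as is amplification by secret sampling (Kasiviswanathan et al., 2011). Section 4 combines the two.

**Private counting.** The tree mechanism is due to Dwork et al. (2010) and Chan et al. (2011). Padding its noise to a fixed law follows Agarwal and Singh (2017). The lazy channel is a rejection step of the kind used in lazy online learning. Awan and Rao (2023) make the running time of rejection samplers independent of the data.

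## Appendix B. Proof of Theorem 1

A *slot* consists of $w$ consecutive rounds and their communication phases. It is *quiet* if all its losses are zero. It is a *burst of type* $z\in\{1,2\}$ if, at every client and in every round, expert $z$ has loss 0 and all others have loss 1.

Fix the losses before a slot. Let $P_0,P_1,P_2$ be the laws of the run when the slot is quiet or a burst of type 1 or 2. We couple all runs by using the same random strings. Let $E_i$ be the event that client $i$ sends or receives a message during the slot, and put
$$\mu_0=\sum_iP_0(E_i),\qquad\mu=\frac12\sum_i\big(P_1(E_i)+P_2(E_i)\big),\qquad\delta'=3mw\delta.$$

**Lemma 1.** *Suppose $\varepsilon w\le1$. For each round $t$ of the slot,*
$$\frac1{2m}\sum_i\big(P_1(x_{i,t}=1)+P_2(x_{i,t}=2)\big)\le\frac12+\varepsilon w+\frac32\delta'+\frac{\gamma\mu}m$$
*with $\gamma=1$. If the algorithm is peer-private and $m\varepsilon w\le1$, this also holds with $\gamma=2m\varepsilon w$.*

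*Proof.* Fix $i$ and write $x=x_{i,t}$. Let $Q$ be the law when client $i$ sees type 2 and all other clients see type 1. Group privacy over the $w$ records of client $i$ gives
$$Q(x=2)\le e^{\varepsilon w}P_1(x=2)+\delta'\le1-P_1(x=1)+2\varepsilon w+\delta'.\tag{1}$$

Suppose $E_i$ occurs in neither run 1 nor run 2. By induction over the steps of the hybrid run, client $i$ then behaves as in run 2 and all other parties behave as in run 1. Hence
$$P_2(x=2)\le Q(x=2)+P_1(E_i)+P_2(E_i).$$
Combining this with (1) and averaging over $i$ proves the first claim.

For the second claim, let $\bar x$ be what client $i$ would play in round $t$ if it saw type 2 and received nothing during the slot. It has the same law under $P_2$ and $Q$. Define the disjoint events $F_+=\{x=2,\bar x\ne2\}$ and $F_-=\{x\ne2,\bar x=2\}$. Both imply $E_i$, and both are determined by the view of client $i$.

The inputs of $P_2$ and $Q$ differ in at most $mw$ records, all held by other clients. Peer privacy therefore gives
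$$P_2(x=2)-Q(x=2)=\big[P_2(F_+)-Q(F_+)\big]+\big[Q(F_-)-P_2(F_-)\big]\le2m\varepsilon w\,P_2(E_i)+2\delta'.$$
Combine this with (1) and average over $i$. ∎

**Lemma 2.** *If $\varepsilon w\le1$, then $\mu\le\kappa\mu_0+m\delta'$ with $\kappa=4m$. If $m\varepsilon w\le1$, this also holds with $\kappa=3$.*

*Proof.* The second claim is group privacy applied to each $E_i$.

For the first, fix $z$ and let $Q_i$ be the law when only client $i$ sees the burst and the others see zeros. Then $Q_i(E_i)\le3P_0(E_i)+3w\delta$.

Suppose the quiet run has no message in the slot, and that for each $i$ the event $E_i$ fails in run $Q_i$. Then run $z$ has no message in the slot either. Indeed, a first message from the server would also be sent in the quiet run, and a first message from client $i$ would also be sent in run $Q_i$.

Thus $P_z(\bigcup_iE_i)\le4\mu_0+\delta'$. Multiplying by $m$ gives the claim. ∎

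*Proof of Theorem 1.*

**Step 1: $r=\Omega(r_0)$.** Let the first $\lfloor L^\star\rfloor$ rounds be bursts of length one with independent uniform types, followed by zeros. Any algorithm loses at least $1/2$ per burst in expectation. A sum of $B$ random signs has expected absolute value at least $\sqrt{B/2}$. Hence $r\ge\sqrt{\lfloor L^\star\rfloor/8}$, and so $L^\star\le9r^2$.

Next suppose $m\varepsilon r\le1/50$, and use a single burst of length $w=\lceil4r\rceil\le5r$. Group privacy gives
$$P_1(x_{i,t}=1)+P_2(x_{i,t}=2)\le e^{0.1}+15c<3/2.$$
One of these two realizable inputs then has regret above $w/4\ge r$, a contradiction.

**Step 2: the hard distribution.** Set
$$B=\max\{1,\lfloor(L^\star/(48r))^2\rfloor\},\qquad w=\lceil24r/\sqrt B\rceil.$$
Step 1 gives $\sqrt B\le r$, so $24r\le w\sqrt B\le48r$. If $B>1$, then $Bw\le L^\star$. For small $c$ we have $\varepsilon w\le1$ and $n:=\lfloor T/w\rfloor\ge B$.

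Divide time into $n$ slots, with zeros afterwards. Until $B$ bursts have occurred, make each slot a burst with probability $\pi=B/n$, of uniform type. All other slots are quiet. Every such input is admissible, since $L=0$ if $B=1$ and $L\le Bw$ otherwise.

Let $K$ be the number of bursts. An integer mean of a binomial distribution is also a median, so $\mathbb P(K=B)\ge1/2$. Therefore
$$\mathbb EL\le\frac{w\,\mathbb EK}2-\frac w4\sqrt{B/2}\le\frac{w\,\mathbb EK}2-4r.$$

**Step 3: messages during bursts.** Let $M_b$ be the expected number of pairs consisting of a burst and a client that communicates during it. Summing Lemma 1 over the bursts gives
$$r\ge4r-Bw^2(\varepsilon+4.5m\delta)-\gamma wM_b/m.$$
The middle term is $O(cr)$, which is at most $r$ for small $c$. Hence
$$M_b\ge\frac{2mr}{\gamma w}.\tag{2}$$
With $\gamma=1$, this gives $M\ge M_b=\Omega(m\sqrt B)=\Omega(m+mL^\star/r)$.

**Step 4: messages during quiet slots.** We claim that $M_b\le2\pi\kappa M+Bm\delta'$. This is immediate if $\pi>1/2$. Otherwise, after any prefix of losses, the next slot is quiet with probability at least $1/2$. So the expectations of $\mu_0$ over all slots sum to at most $2M$, and Lemma 2 gives the claim.

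Since $\gamma\le2$, for small $c$ we have $Bm\delta'\le3mBw/T\le mr/(\gamma w)$. By (2) and $\pi\le2Bw/T$,
$$M\ge\frac{mr}{2\pi\kappa\gamma w}\ge\frac{mrT}{4\kappa\gamma Bw^2}=\Omega\Big(\frac{mT}{\kappa\gamma r}\Big).$$
Taking $\kappa=4m$ and $\gamma=1$ finishes part 1.

Finally, $\sqrt B\ge L^\star/(96r)$ gives $w=O(r^2/L^\star)$. If $r\le cr_1$, then $m\varepsilon w\le1$, so we may take $\kappa=3$. Now $\gamma=1$ gives part 2, and $\gamma=2m\varepsilon w=O(m\varepsilon r^2/L^\star)$ gives part 3. ∎

## Appendix C. Proof of Theorem 2

**Lemma 3.** *The firing time and traffic of Detector$(\Delta)$ are $(\varepsilon/4)$-DP for a record, even given the random strings of the other clients. W.h.p., the detector does not fire while the stage's loss is at most $\Delta$, and it fires by the first round in which that loss reaches $3\Delta$.*

*Proof.* Condition on the secrets and coins of all other records. Also condition on whether this record produces a message, which has probability $p$ on every input. The record now produces a hit with probability at most $p/(1-p)\le2p$.

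A hit changes the probability of each firing time by a factor in $[1/e,e]$. Relative to a run without this hit, that probability therefore changes by a factor in $[1-2p(1-1/e),\,1+2p(e-1)]$. Since $p\le\varepsilon/20$, the privacy loss is at most $5p\le\varepsilon/4$.

After average loss $\lambda$, the number of hits is a sum of independent bits with mean $\iota\lambda/\Delta$. W.h.p. it is below $1.5\iota$ whenever $\lambda\le\Delta$, and above $2.5\iota$ whenever $\lambda\ge3\Delta$. AboveThreshold is accurate to $\iota/2$ w.h.p. ∎

Put $a=5\Delta_0\le N$. For a holding of $x$ that starts after round $s$, let $\lambda_t=\Lambda_t(x)-\Lambda_s(x)$.

**Lemma 4.** *W.h.p., a holding has the following properties.*

1. *It has at most $\iota$ stages.*
2. *In each of its rounds $t$, we have $\lambda_{t-1}<\theta$ and $\Delta\ge\max(a,\theta-\lambda_{t-1})/5$.*
3. *If its loop ends after round $t$, then $\lambda_t>\theta-a$.*

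*Proof.* W.h.p. the detectors are correct, $\theta\le\iota N$, and the first $\iota$ Laplace variables have absolute values summing to at most $\Delta_0/2$.

Each of the first $\iota$ stages that completes then raises $\hat\lambda$ by at least $\Delta/2$. It thus multiplies $\theta-\hat\lambda$ by at most $7/8$. Since $\theta/\Delta_0\le mT$, property 1 follows.

At stage boundaries, $\hat\lambda$ is within $\Delta_0/2$ of the true loss, which gives property 3. At the start of any round of a stage, the stage's loss lies in $[0,3\Delta)$. So $\Delta/2\le\theta-\lambda_{t-1}\le4.5\Delta$, which together with $\Delta\ge\Delta_0$ gives property 2. ∎

*Proof of Theorem 2.*

**DP guarantee.** Fix a record, the variables $\theta$, and the other clients' random strings. The predictions, traffic and server messages are determined by the experts drawn, the detectors' traffic and firing times, and the noisy stage losses.

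The density of any such transcript is a product with one factor per mechanism. Only the expert draws and the one stage containing the record depend on it. The privacy loss is thus at most
$$\frac\varepsilon4+\frac\varepsilon4+\frac{2K}{mN}\le\frac\varepsilon2+\frac{20L^\star}{mN^2}+\frac{42\iota}{mN}\le\varepsilon.$$

**Number of holdings.** We count holdings up to the first failure of Lemma 4. The function $u_t=-\log\sum_xe^{-\Lambda_t(x)/N}$ is nondecreasing, with total increase at most $U=\log d+L/N$.

For a holding starting after round $s$, let $\tau$ be the first $t\ge s$ with $\lambda_t>\theta-a$. Let $\xi=u_\tau-u_s$, with $\tau=\xi=\infty$ if there is no such $t$. The loop does not end before $\tau$. Averaging over $x$ and $\theta$, conditionally on the past,
$$\mathbb P(\tau>t)=\mathbb E_x\,e^{-(\lambda_t+a)/N}=e^{-a/N}e^{-(u_t-u_s)}.$$
For $v\ge0$, apply this to the last $t$ with $u_t-u_s\le v$. We obtain $\mathbb P(\xi>v)\ge e^{-a/N}e^{-v}$. So $\xi$ dominates a variable that is standard exponential with probability $e^{-a/N}$ and zero otherwise.

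A new holding starts only if the earlier values of $\xi$ sum to at most $U$. The number $H$ of holdings is therefore dominated by the number of trials needed for $1+\mathrm{Poisson}(U)$ successes, at success probability $e^{-a/N}\ge1/e$. It follows that $\mathbb EH\le e^{a/N}(1+U)$, and that $H<K$ w.h.p.

**Regret upper bound.** By Lemma 4, a holding loses at most $\theta+1$. Whether it starts is decided before its $\theta$ is drawn. The expected loss is therefore at most
$$(N+1)e^{a/N}(1+\log d+L/N)+1=L+O\big(N\log d+(1+a)L/N\big).$$

**Communication cost.** Reports and broadcasts cost $O(\iota m\,\mathbb EH)$. A detector sends $\iota/\Delta$ messages per round in expectation. Fix $s$ and $x$. By Lemma 4 and memorylessness, the holding's expected detector cost in round $t$ is at most
$$5\iota\,e^{-\lambda_{t-1}/N}\,\mathbb E\frac1{\max(a,\theta)}\le\frac{5\iota(2+\log(N/a))}{N}\,e^{-\lambda_{t-1}/N}.$$
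Moreover, $e^{-\lambda_{t-1}/N}\le e\,\mathbb P(\theta\ge\lambda_{t-1}+a)$. Unless Lemma 4 fails, the last event implies that the holding includes round $t$. Each round belongs to at most one holding, so the total detector cost is $O(\iota^2T/N)$. ∎

## Appendix D. Proof of Theorem 3

### D.1 The counters

**Lemma 5.** *Fix the densities and the numbers $q_j$ of a lazy channel. Its message indicators are independent $\mathrm{Bernoulli}(q_j)$ variables. Given the first $j$ of them, the value after step $j$ has density $f_j$.*

*Proof.* Condition on the earlier indicators. By induction, $Y\sim f_{j-1}$. The joint density of silence and value $y$ is $(1-q_j)f_j(y)$. A message therefore has probability $q_j$, and the joint density of a message and new value $y$ is $q_jf_j(y)$. ∎

**Lemma 6.** *For either counter, $Y_t-S_{w\lfloor t/w\rfloor}$ has the law of a variable $Z$ that depends on neither $t$ nor the input. This $Z$ is $\mathrm{Lap}(\nu)$ plus an independent variable, and $\mathbb Ee^{|Z|/(2\nu)}\le4^{k+1}$. Moreover:*

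1. *The sealed counter's estimates and traffic are jointly $k/(m\nu)$-DP, and its cost is at most $2kmT/\nu$.*
2. *The open counter's server messages and traffic are jointly $(k+6n)/(m\nu)$-DP, and its cost is $O(m+mT/(nw))$.*

*Proof.* **Sealed counter.** The intervals $[s_j,s_j+W_j]$ are nested, because $0\le s_j-s_{j-1}\le1$. Also $1-q_j=W_j/W_{j-1}$. So the client channels are valid. A resent value moves by at most $W_{j-1}$, so the server's average moves by at most $n_jW_{j-1}/m$. So the server channel is valid too.

By Lemma 5, the client traffic has an input-independent law. Given that traffic, each client's final value is its loss on $I$ plus independent uniform noise on $[0,\nu]$.

Now condition on the entire history of the client channels, and apply Lemma 5 to the server channel. Its message probabilities depend only on the client traffic, and its final Laplace noise is independent of its messages.

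Consequently, the whole traffic has an input-independent law. Given the traffic, the value of $I$ is its average loss, plus a mean of $m$ uniforms on $[0,\nu]$, plus $\mathrm{Lap}(\nu)$. These noises are independent across intervals. This identifies $Z$. Privacy follows because a record lies in $k$ intervals and changes each average by at most $1/m$.

For each round and level, the clients send $\mathbb En_j=m/W_{j-1}\le m/\nu$ messages. The server broadcasts with probability at most $\mathbb En_j\cdot W_{j-1}/(m\nu)=1/\nu$. This gives the cost.

**Open counter.** Since $nw\le\nu/10$, we have $f_j\le e^{0.1}f_0$ and
$$n|f_J-f_{J-1}|\le n(e^{w/\nu}-1)e^{0.1}f_0\le f_0/2.$$
Thus $g$ is a probability density with $g\ge f_0/2$. After $j<n$ batches, the second part of the estimate has density
$$\Big(1-\frac jn\Big)f_0+\frac1n\sum_{J=1}^{j}\big(f_0+n(f_J-f_{J-1})\big)=f_j.$$
So $Z$ is a sum of $k+1$ independent Laplace variables.

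The schedule does not depend on the input, and each segment uses $O(m)$ messages. Given the schedule, a record affects $g$ only in its own segment, and changes it by at most
$$2n(e^{1/(m\nu)}-1)e^{0.1}f_0\le\frac{3n}{m\nu}f_0.$$
This costs $6n/(m\nu)$ in privacy, and the tree costs $k/(m\nu)$.

For both counters, the moment bound follows from $\mathbb Ee^{|\mathrm{Lap}(\nu)|/(2\nu)}=2$ and $2e^{1/2}<4$. ∎

### D.2 One epoch

Changing one record changes $h\log\rho(x)$ by at most $2/m$. Since $\theta_x$ is 1-Lipschitz in $h\log\rho(x)$, every test and offset has sensitivity at most $4/m$, given the anchors and the $U_x$. W.h.p., all tests and offsets are therefore accurate to $\nu$.

Define the soft minimum $F_h(t)=-h\log\sum_xe^{-\Lambda_t(x)/h}$.

**Lemma 7.** *W.h.p., an epoch has at most $8\iota$ admissions, and each of its rounds $t$ satisfies*
$$b_t\le F_h(t)-F_h(s)+h\log2.$$

*Proof.* Let $D_t(x)=b_t-\lambda_t(x)$. For fixed $t$, let $v$ be the smallest value with $\rho\{\lambda_t\le v\}\ge0.1$. Some anchor has $\lambda_t\le v$ except with probability $0.9^\iota$. Hence, w.h.p., $\rho\{D_t>0\}\le0.1$ for all $t$.

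Now fix the anchors. Define
$$\bar D_t(x)=\max_{s\le u\le t}D_u(x),\qquad G_t=\sum_x\rho(x)\big(e^{\bar D_t(x)/h-1.1}-1\big)_+.$$
Let $t^*$ be the first round with $G_{t^*}>0.1$, or $T+1$ if there is none. It does not depend on the $U_x$. If $t^*\le T$, then $\theta_x<\bar D_{t^*}(x)-1.1h$ holds exactly when
$$U_x<\iota\rho(x)\big(e^{\bar D_{t^*}(x)/h-1.1}-1\big).$$
Some $x$ satisfies this except with probability $e^{-\iota G_{t^*}}\le e^{-\iota/10}$. Then $a_u(x)>1.1h$ for some $u\le t^*$.

On the other hand, $a_t(x)$ increases by at most 1 per round. Accuracy of the tests therefore gives $a_t(x)\le h+2\nu<1.1h$ throughout the epoch. So, w.h.p., all rounds of the epoch precede $t^*$. In those rounds,
$$\sum_x\rho(x)e^{D_t(x)/h}\le1+e^{1.1}\big(\rho\{D_t>0\}+G_t\big)\le2.$$
The left side equals $\exp\big((b_t-F_h(t)+F_h(s))/h\big)$, which proves the inequality.

An admitted $x$ has $\theta_x\le\bar D_{t^*-1}(x)+\nu$. These events are independent, and their probabilities sum to at most
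$$\iota e^{\nu/h}\sum_x\rho(x)e^{\bar D_{t^*-1}(x)/h}\le1.1\,e^{1.2}\iota<4\iota.$$
A Chernoff bound finishes the proof. ∎

The server never consults the counters when it manages the pool. We may therefore condition on the whole pool history without affecting their randomness. Call a history *good* if its tests and offsets are accurate and Lemma 7 holds in every epoch.

**Lemma 8.** *Given a good history, the expected loss in an epoch from $s$ to $t$ is at most $e^{w/\nu}\Gamma$, where*
$$\Gamma\le F_h(t)-F_h(s)+\begin{cases}-h/5&\text{if its stopping test ended the epoch,}\\ h&\text{otherwise.}\end{cases}$$

*Proof.* Let $V_u(j)$ be the offset of entry $j$ plus its true loss since it entered. Put
$$\Phi_u=\mathbb E\min_j\big(V_u(j)+Z_j\big),$$
where the $Z_j$ are independent copies of $Z$. Let $\pi_u(j)$ be the probability that $j$ attains the minimum. By Lemma 6, every prediction in the batch after round $u$ has law $\pi_u$.

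Let that batch end at $u'$, and put $v_j=V_{u'}(j)-V_u(j)\in[0,w]$. Evaluating the minimizer for $u'$ at time $u$ gives
$$\Phi_{u'}-\Phi_u\ge\sum_j\pi_{u'}(j)v_j.$$
If $j$ wins at time $u$, it also wins at time $u'$ once $Z_j$ is lowered by $w$. Since $Z$ has a Laplace component, $\pi_{u'}(j)\ge e^{-w/\nu}\pi_u(j)$. The batch's expected loss is thus at most $e^{w/\nu}(\Phi_{u'}-\Phi_u)$.

Let $\Gamma$ be the sum of these increments over the epoch. The moment bound in Lemma 6 gives $|\Phi_u-\min_jV_u(j)|=O(\iota\nu)$.

An expert admitted at checkpoint $u$ has $a_u(x)\le2\nu$, because either $u=s$ or it was refused at the previous checkpoint. Its initial value is therefore at least $b_u-3\nu$. The pool minimum is at most $b_u$, so the admission lowers it by at most $3\nu$. Telescoping between the at most $8\iota$ admissions gives
$$\Gamma\le\min_jV_t(j)+O(\iota^2\nu)\le\min_jV_t(j)+h/20.$$

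We always have $\min_jV_t(j)\le b_t$. If the stopping test fired, some $x$ has $a_t(x)\ge h-\nu$. At the previous checkpoint its value of $a$ was at least $h-2\nu>\nu$, so it is in the pool. In this case $\min_jV_t(j)\le b_t-h+2\nu$, and $\Gamma\le b_t-0.9h$. Lemma 7 and $\log2<0.7$ give both bounds. ∎

### D.3 Completing the proof

**Regret upper bound.** By Cauchy–Schwarz, $F_h(t)-F_{2h}(t)\le h\log d$. Sum Lemma 8 over the epochs.

Each completed scale $h$ gains $\iota h/5$ and loses at most $h\log d$ when the scale doubles. Its net gain is at least $2h$, which covers an unfinished epoch at the next scale. Also $F_{h_0}(0)=-h_0\log d$ and $F_h(T)\le L$.

In a good history, an epoch can be completed only if $h\le2T$, so the cap of $\iota^2$ epochs is not reached. The expected loss is therefore at most
$$e^{w/\nu}\big(L+h_0(1+\log d)\big)+1=L+O(wL/\nu+\iota^4\nu).\tag{3}$$

**Parameters.** Let $\nu$ be the power of two in $(r/(2\iota^5),r/\iota^5]$. Then $\nu^2\ge L^\star$ and $m\varepsilon\nu\ge\iota^6/2$.

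For sealed counters, put $w=n=1$. For open counters, let $w$ be the largest power of two not exceeding $\min(\nu/10,\nu^2/L^\star)$, and put
$$n=\big\lfloor\min\big(\nu/(10w),\,m\varepsilon\nu/\iota^5\big)\big\rfloor\ge1.$$
In both cases, (3) gives regret $O(\iota^4\nu)\le r$.

**DP guarantee.** On every input there are $O(\iota^3)$ anchors, runs of AboveThreshold, offsets and counters. Each costs $O((\iota+n)/(m\nu))$. Compose first the pool history and then the counters given that history. The total is
$$O\big(\iota^3(\iota+n)/(m\nu)\big)=O(\varepsilon/\iota^2)\le\varepsilon.$$
The predictions and all remaining traffic are functions of these outputs. With open counters, so is everything a client receives, which gives peer privacy.

**Communication cost.** Checkpoints and announcements cost $O(mT/\nu+m\iota^3)$. Sealed counters add $\tilde O(mT/\nu)$, which proves part 1. For open counters,
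$$nw=\tilde\Omega\big(\min(r,\,m\varepsilon r^3/L^\star)\big),$$
and Lemma 6 proves part 2.

For part 3, each client runs the one-client algorithm on its own records with independent randomness, simulating the server itself. Bound (3) holds with that client's own best loss in place of $L$. It is linear in this loss, and the average of the clients' best losses is at most $L$. ∎

## Appendix E. Background on Differential Privacy

We use the following facts from Dwork and Roth (2014).

- **Composition.** Pure DP parameters add under adaptive composition, and post-processing preserves DP.
- **Group privacy.** If two inputs differ in $j$ records and $j\varepsilon\le1$, then $(\varepsilon,\delta)$-DP gives $\mathbb P(O)\le e^{j\varepsilon}\mathbb P'(O)+3j\delta$.
- **Laplace and exponential mechanisms.** Adding $\mathrm{Lap}(b)$ to a statistic of sensitivity $s$ is $(s/b)$-DP. Drawing $x$ with probability proportional to $e^{-f(x)/b}$, where each $f(x)$ has sensitivity $s$, is $(2s/b)$-DP.
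- **AboveThreshold (Theorems 3.23 and 3.24).** Given at most $Q$ queries of sensitivity $s$, this mechanism compares each with a threshold and stops at its first positive answer. With privacy parameter $\alpha$ it is $\alpha$-DP. With probability at least $1-\beta$, all its answers are correct up to an additive error of $8s\log(2Q/\beta)/\alpha$.
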